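\documentclass{llncs}
\usepackage{url}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tight Bounds for Energy Efficient Scheduling of Multi-Stage MapReduce Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A MapReduce computation is a sequence of stages whose tasks are tied to the
processors that store their data. We study the total weighted completion time of
jobs with at most $R\ge2$ stages under an energy budget, when speed $s$ costs
power $s^\beta$. For $\beta\ge2$ we determine the best polynomial time
approximation ratio up to absolute constants. It is $\Theta(h\log_hR)$ without
preemption and $\Theta(h)$ with preemption, where
$h=\min\{R,\lceil\beta/\ln(1+\beta)\rceil\}$. For every fixed $\beta>1$ the
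non-preemptive ratio is $\Theta(\log R)$. For fixed speeds, and in the limit
$\beta\to\infty$, the threshold is exactly $2R$ with preemption and $(2+o(1))R$
without it. In particular, two-stage MapReduce scheduling at fixed speeds is
NP-hard to approximate within $4-\eps$. All lower bounds assume
$\mathrm P\ne\mathrm{NP}$, and the two stated in terms of $h$ also use the recent
proof of the Unique Games Conjecture.
\end{abstract}

\section{Introduction}

Three features shape the scheduling problems of a MapReduce cluster. A task has
to run where its data are stored. A job cannot enter a stage before the last task
of its previous stage has finished. Finally, processors can trade energy for time
by changing their speed. Bampis, Chau, Letsios, Lucarelli, Milis and
Zois~\cite{BCLLMZ} put these features into one model. For jobs with one Map stage
and one Reduce stage, they gave a constant-factor approximation for the total
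weighted completion time under an energy budget.

In their analysis the barrier between the two stages is expensive. With power
$s^2$, the ratio is $9.44$ without the barrier and $37.52$ with it. Iterative
computations cross many barriers, since $k$ rounds of MapReduce make $2k$ stages.
This raises two questions. How much must an efficient algorithm lose on jobs with
$R$ stages? Does the freedom to choose speeds make this loss larger or smaller?

We answer both questions. At fixed speeds the loss is linear in $R$. Under any
fixed power law it is only logarithmic in $R$, and the logarithm cannot be
avoided without preemption. We also determine the transition between the two
regimes as the power exponent grows.

\paragraph{Related Work.}
With one stage and fixed speeds, the problem is the concurrent open shop, which
Chang et al.~\cite{Chang} used as a model of MapReduce. It has a
$2$-approximation without release dates (see~\cite{MQSSU}) and a preemptive
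$(2+\eps)$-approximation with release dates~\cite{IMPP}. Sachdeva and
Saket~\cite{SS}, following Bansal and Khot~\cite{BK}, proved that the ratio
$2-\eps$ is NP-hard. For two stages, Chen et al.~\cite{CKL} gave an
$8$-approximation, and we know of no earlier lower bound above $2$. Fotakis et
al.~\cite{FMPVZ} studied multi-round jobs at fixed speeds. On unrelated
processors, which include preassigned tasks, their ratio grows with the number of
rounds. The guarantee of Shafiee and Ghaderi~\cite{SG} for general multi-stage
coflows also grows with the number of coflows in a job.

If every stage is a single task, we obtain the job shop. Our algorithm uses
random delays and nested time frames, which were developed for that
problem~\cite{LMR,SSW,GPSS}. Mastrolilli and Svensson~\cite{MS}, building on
Feige and Scheideler~\cite{FS}, proved super-constant hardness for job shops by
placing jobs of different frequencies on the vertices of a graph. This idea is
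one of the two ingredients of our main reduction. Guruswami, Ren and
Tang~\cite{GRT} recently ruled out constant ratios for the makespan of unit tasks
with arbitrary precedences on dedicated processors. Our reduction in
Section~\ref{se:fixed} starts from the same theorem of Guruswami and
Lee~\cite{GL} and, like theirs, forces a whole hyperedge into a short time window.

In the speed scaling model of Yao et al.~\cite{YDS}, Bampis et al.~\cite{BKLLS}
used independent rounding to minimize the energy of a preemptive job shop with
deadlines. Their ratio is the $\beta$-th moment of a Poisson variable. The same
moment is responsible for the term $\beta/\log\beta$ in our upper bounds.

\paragraph{Our Results and Organization of the Paper.}
For $R\ge2$ and $\beta>1$, let
\[
h_\beta=\left\lceil\frac{\beta}{\ln(1+\beta)}\right\rceil\ge2
\qquad\text{and}\qquad h=\min\{R,h_\beta\}.
\]
Table~\ref{tbl} summarizes our results. The algorithms are deterministic and
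allow arbitrary weights and release dates. The lower bounds hold for unit weights
and zero release dates.

\begin{table}[htb]
\begin{center}
\begin{tabular}{l||c|c}
 & non-preemptive & preemptive\\ \hline\hline
all $\beta\ge2$, with absolute constants & $\Theta(h\log_hR)$ & $\Theta(h)$\\
any fixed $\beta>1$ & $\Theta(\log R)$ & $O(1)$\\
fixed speeds, or $\beta\ge\beta_0(R,\eps)$
 & ~from $2R-\eps$ to $2R+O(R^{4/5})$~ & $2R\pm\eps$
\end{tabular}
\end{center}
\caption{The best polynomial time ratio, assuming $\mathrm P\ne\mathrm{NP}$.
Only the lower bounds of the first row use the Unique Games
Conjecture~\cite{Khot}, proved in the preprint~\cite{UGT}.}
\label{tbl}
\end{table}

Section~\ref{se:def} defines the problem. In Section~\ref{se:lp} we round a
linear program, delay the jobs, and spend energy to remove the remaining
congestion. Section~\ref{se:hard} contains our main technical contribution, the
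matching lower bound. It is not enough there to exhibit one overloaded processor,
because a schedule can accelerate that processor at negligible cost. We show that
a short schedule must accelerate a fraction $h^{-O(h)}$ of \emph{all} the work,
even if it is allowed to be $\Omega(h\log_hR)$ times longer than the planted
schedule. In Section~\ref{se:fixed} we find the leading constant for fixed speeds
and large exponents. We conclude in Section~\ref{se:con}.

\section{Problem Definition and Notation}\label{se:def}

There are $n$ jobs and $m$ processors. Job $j$ has a weight $w_j>0$, a release
date $r_j\ge0$ and a sequence of at most $R$ \emph{stages}. A stage is a nonempty
set of tasks, preassigned to distinct processors. Different stages of a job may
use the same processor. No task of $j$ may start before $r_j$, or before all
tasks of the preceding stage of $j$ are complete. A processor executes one task
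at a time. We write $\mathcal T$ for the set of all tasks and $C_j$ for the
completion time of the last stage of $j$.

Task $T$ has a volume $v_T>0$. Running at speed $s$ requires power $s^\beta$,
where $\beta>1$ is a rational constant. By convexity it is best to run a task at
a single speed, so a task of total \emph{duration} $p$ consumes energy
\[
E_T(p)=v_T^\beta/p^{\beta-1}.
\]
The goal is to minimize $\sum_jw_jC_j$ using total energy at most $E$. We
consider both non-preemptive and preemptive schedules, and $\OPT$ denotes the
optimum of the variant at hand. The problem of~\cite{BCLLMZ} is the
non-preemptive case with $R=2$ and at most one task of each job on each
processor. In the \emph{fixed-speed} problem, the duration of $T$ is $v_T$ and
there is no energy constraint.

\emph{Stretching} a schedule by $\gamma\ge1$ means multiplying all its times by
$\gamma$. This respects release dates and precedences, multiplies the objective
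by $\gamma$, and divides the energy by $\gamma^{\beta-1}$. As usual, real powers
are computed to polynomial precision, and we suppress the resulting errors.

\section{A Linear Programming Approach}\label{se:lp}

We first choose durations $p_T$ for the tasks and deadlines $D_j$ for the jobs.
Let $p_{j,\rho}$ be the largest duration in stage $\rho$ of job $j$. The
durations and deadlines form a \emph{plan} if the following hold.
\begin{itemize}
\item[(P1)] For every job $j$, we have $r_j\le D_j$ and
$\sum_\rho p_{j,\rho}\le D_j$.
\item[(P2)] For every nonempty set $S$ of jobs, the tasks of $S$ on any one
processor have total duration at most $\max_{j\in S}D_j-\min_{j\in S}r_j$.
\end{itemize}
The energy of the plan is $\sum_TE_T(p_T)$. Multiplying all durations and
deadlines by $\gamma\ge1$ gives another plan.

\subsection{Discretization of Time}

\begin{proposition}\label{prop:range}
In an optimal schedule, all durations and completion times lie between
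\[
t_{\min}=\Big(\frac{v_{\min}^\beta}{E}\Big)^{\frac1{\beta-1}}
\quad\text{and}\quad
t_{\max}=\frac{\sum_jw_j}{w_{\min}}\bigg(r_{\max}+|\mathcal T|
\Big(\frac{|\mathcal T|v_{\max}^\beta}{E}\Big)^{\frac1{\beta-1}}\bigg).
\]
For fixed speeds, the same holds with $v_{\min}$ and $v_{\max}$ in place of the
two roots.
\end{proposition}
\begin{proof}
A task shorter than $t_{\min}$ would exceed the budget on its own. For the upper
bound, run all tasks one after the other from time $r_{\max}$, each with energy
$E/|\mathcal T|$. This shows that $\OPT\le w_{\min}t_{\max}$. For fixed speeds,
use the same order at unit speed. \qed
\end{proof}

Fix $\eps\in(0,1/2]$. Let $\mathcal G$ consist of the numbers
$t_{\min}(1+\eps)^k$, $k\ge0$, up to the first one that is at least $t_{\max}$.
Its size is polynomial in the input size and $1/\eps$.

\subsection{Linear Programming Relaxation}

For $t,p\in\mathcal G$, the variable $x_{j,t}$ indicates that the completion time
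of $j$ is rounded up to $t$. We set $x_{j,t}=0$ for $t<r_j$. For a task $T$ of
$j$, the variable $y_{T,t,p}$ indicates that, in addition, the duration of $T$ is
rounded down to $p$. Write $P_{T,t}=\sum_pp\,y_{T,t,p}$. Let $\mathcal T(i,a)$ be
the set of tasks on processor $i$ whose jobs have release date at least $a$. All
variables are nonnegative.
\begin{align}
(LP):\quad&\text{minimize }\textstyle\sum_{j,t}w_j\,t\,x_{j,t}\notag\\
&\textstyle\sum_tx_{j,t}=1,\quad\sum_py_{T,t,p}=x_{j,t}
 &&\forall j,\ T\text{ of }j,\ t\label{lp1}\\
&\textstyle P_{T,t}\le z_{j,\rho,t},\quad\sum_{\rho'}z_{j,\rho',t}\le t\,x_{j,t}
 &&\forall j,\rho,t,\ T\text{ in stage }\rho\text{ of }j\label{lp2}\\
&\textstyle\sum_{T\in\mathcal T(i,a)}\sum_{t\le b}P_{T,t}\le b-a
 &&\forall i,\ a\in\{r_j\}_j,\ a\le b\in\mathcal G\label{lp3}\\
&\textstyle\sum_{T,t,p}E_T(p)\,y_{T,t,p}\le(1+\eps)^{\beta-1}E\label{lp4}
\end{align}
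For fixed speeds we allow only $p=v_T$ and omit~\eqref{lp4}.

An optimal schedule, preemptive or not, gives a solution of value at most
$(1+\eps)\OPT$. Constraints~\eqref{lp2} hold because the stages of a job do not
overlap. Constraints~\eqref{lp3} hold because the tasks that they count are
executed within $[a,b]$. Constraint~\eqref{lp4} allows for the rounding of the
durations. We round (LP) by the stretching technique of~\cite{QS,IMPP}.

\begin{lemma}\label{le:plan}
A plan of energy at most $E$ with
\[
\sum_jw_jD_j\le2\cdot\frac{1+\eps}{1-\eps}\cdot\eps^{-\frac1{\beta-1}}\cdot\OPT
\]
can be computed in polynomial time. For fixed speeds the factor is $2/(1-\eps)$.
\end{lemma}
\begin{proof}
Take an optimal solution of (LP) and a number $\lambda\in[\eps,1]$. Let
$t_j=t_j(\lambda)$ be the smallest value for which
$X_j=\sum_{t\le t_j}x_{j,t}$ is at least $\lambda$. Set
\[
D_j=\frac{t_j}{\lambda}\qquad\text{and}\qquad
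p_T=\frac1{X_j}\sum_{t\le t_j}P_{T,t}\quad\text{for each task $T$ of $j$}.
\]
We have $r_j\le t_j$, and~\eqref{lp2} gives $\sum_\rho p_{j,\rho}\le t_j$. Hence
(P1) holds. For a set $S$, apply~\eqref{lp3} with $a=\min_Sr_j$ and
$b=\max_St_j$. The total duration of $S$ on a processor is at most
$(b-a)/\lambda\le b/\lambda-a$, which is (P2). By~\eqref{lp1}, $p_T$ is an
average of durations. The convexity of $E_T$ and $X_j\ge\eps$ therefore bound the
energy by $(1+\eps)^{\beta-1}E/\eps$.

Draw $\lambda$ with density $2\lambda/(1-\eps^2)$. Then
\[
\Ex[D_j]\le\frac2{1-\eps^2}\int_0^1t_j(\lambda)\,d\lambda
=\frac2{1-\eps^2}\sum_tt\,x_{j,t}.
\]
So some $\lambda$ gives $\sum_jw_jD_j\le2\,\OPT/(1-\eps)$. The functions $t_j$
are left-continuous step functions, so the best $\lambda$ is $1$ or one of their
breakpoints. For fixed speeds we are done. Otherwise, multiply the plan by
$(1+\eps)\eps^{-1/(\beta-1)}$. \qed
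\end{proof}

\subsection{The Algorithm}

A \emph{$D$-batch} is a set of jobs of a plan whose deadlines are at most $D$.
By (P2), it puts a load of at most $D$ on each processor. We ignore release dates
while we schedule a batch. Running all first stages, then all second stages, and
so on, takes time at most $RD$. The next lemma does better by accelerating the
tasks that meet congestion.

We use the rounding theorem of Lenstra, Shmoys and Tardos~\cite{LST} in the
following form. Suppose that items of size at most $B$ are fractionally assigned
to bins, with load at most $B$ per bin. Then in polynomial time each item can be
assigned to one bin that holds part of it, with load at most $2B$ per bin.

\begin{lemma}\label{le:batch}
Let $R\ge h_\beta$, so that $h=h_\beta$, and let $L=\lceil\log_hR\rceil$. For a
$D$-batch of energy $E_0$, one can compute in polynomial time a non-preemptive
schedule of length at most $14hLD$ and a preemptive schedule of length at most
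$7hD$. Each uses energy at most $\eu^{3\beta}E_0$.
\end{lemma}
\begin{proof}
Choose the unit of time so that $D=h^L\ge R$. The \emph{size} of stage $\rho$ of
job $j$ is $b=\max\{1,p_{j,\rho}\}$. By (P1), the sizes of a job sum to at most
$2D$. Give each stage a \emph{scale} $\sigma\in\{1,h,\dots,h^{L-1}\}$ with
$\sigma\le b\le h\sigma$, and let $k=\lceil b/\sigma\rceil\le h$. The
\emph{cells} of scale $\sigma$ are the intervals
$[a\sigma,(a+1)\sigma)\subseteq[0,7D)$ with $a$ an integer.

Every job independently draws a uniform delay from $\{0,\dots,D-1\}$. Starting at
this delay, its stages receive consecutive windows of length
$(k+1)\sigma\le3b$. All windows lie in $[0,7D)$. A stage, and each of its tasks,
\emph{uses} the first $k$ cells of its scale that lie inside its window. It uses
any given cell with probability at most $k\sigma/D$.

For a processor $i$ and a cell $I$, define
\[
X_{i,I}=\sum_{T\text{ on }i\text{ uses }I}\frac{p_T}{k_T\sigma_T},
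\]
where $k_T$ and $\sigma_T$ belong to the stage of $T$. A job contributes at most
one term, and this term is at most $1$. Different jobs contribute independently,
and $\Ex[X_{i,I}]\le\sum_{T\text{ on }i}p_T/D\le1$. Since
$(1+\beta)^y\le1+\beta y$ for $y\in[0,1]$, we obtain
\begin{equation}\label{eq:mgf}
\Ex\big[(1+\beta)^{X_{i,I}}\bigm|\text{the delay of any one job}\big]
\le(1+\beta)\eu^\beta\le\eu^{2\beta}.
\end{equation}
Let $i(T)$ be the processor of $T$, and put
\[
\Phi=\sum_TE_T(p_T)\sum_{I\text{ used by }T}(1+\beta)^{X_{i(T),I}}.
\]
By~\eqref{eq:mgf} and $h\le1+\beta/\ln2\le\eu^\beta$, we have
$\Ex[\Phi]\le\eu^{3\beta}E_0$. The contribution of each pair $(T,I)$ to $\Phi$ is
a product of functions of single delays. Hence the method of conditional
expectations finds delays with $\Phi\le\eu^{3\beta}E_0$ in polynomial time.

Now accelerate task $T$ by the factor
\[
s_T=\max\Big\{1,\ \max_{I\text{ used by }T}X_{i(T),I}/h\Big\}.
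\]
For $X\ge0$ we have $(X/h)^{\beta-1}\le\eu^{\beta X/h}\le(1+\beta)^X$, so the new
energy is at most $\Phi$. Split each accelerated task evenly among the cells that
it uses. On each processor, a cell of scale $\sigma$ receives a load of at most
$h\sigma$. Each task of that scale also has duration at most $h\sigma$.
By~\cite{LST}, we can move each task entirely into one of its cells, so that the
loads are at most $2h\sigma$.

Sort the cells of all scales by their left endpoints. In this order, give each
cell of scale $\sigma$ its own time slot of length $2h\sigma$, common to all
processors, and run its tasks there. The cells used by a stage precede those used
by the next stage of the same job, so all precedences are respected. Each of the
$L$ scales takes total time $14hD$.

For the preemptive schedule, give every stage the scale $\sigma=1$ and
$k=\lceil b\rceil$. Inequality~\eqref{eq:mgf} still holds. Give each cell a slot
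of length $h$. In the slot of each cell $I$ used by $T$, run a fraction $1/k_T$
of $T$, accelerated by $\max\{1,X_{i(T),I}/h\}$. The energy is bounded by $\Phi$
with the inner sum replaced by an average. This has expectation at most
$\eu^{2\beta}E_0$, and we fix the delays as before. \qed
\end{proof}

Let $KD$ be the length bound for a $D$-batch. Thus $K=R$ if $R<h_\beta$.
Otherwise, $K=14hL$ without preemption and $K=7h$ with preemption.

\begin{algorithm}
\textsc{Algorithm Delay-and-Accelerate}
\begin{algorithmic}[1]
\STATE Compute the plan of Lemma~\ref{le:plan} with $\eps=1/2$.
\FOR{each integer power of two $D$ such that some job has $D/2<D_j\le D$}
\STATE Schedule these jobs as a $D$-batch in the interval $[KD,2KD]$.
\ENDFOR
\STATE Stretch the schedule by $\eu^{3\beta/(\beta-1)}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For $R\ge2$ and $\beta>1$, the algorithm respects the energy budget. Its ratio is
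$O(h\log_hR)$ without preemption and $O(h)$ with preemption. The hidden constants
are absolute for $\beta\ge2$, and depend only on $\beta$ otherwise.
\end{theorem}
\begin{proof}
The intervals of the batches do not overlap. Before stretching, job $j$ starts no
earlier than $D_j\ge r_j$ and completes by $4KD_j$, and the energy is at most
$\eu^{3\beta}E$. Stretching restores the budget. By Lemma~\ref{le:plan}, the
ratio is at most $24K(2\eu^{3\beta})^{1/(\beta-1)}$, which is at most $48\eu^6K$
for $\beta\ge2$. Finally, $K\le28h\log_hR$ without preemption and $K\le7h$ with
preemption. \qed
\end{proof}

\section{A Matching Lower Bound}\label{se:hard}

The algorithm loses a factor $h$ on congestion, and a factor $\log_hR$ by keeping
the scales apart. We use a hypergraph to force the first loss and a graph to
force the second. We then show that the two losses multiply.

\subsection{Two Hard Coloring Problems}

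The following is a known consequence of the 2-to-2 Games Theorem.

\begin{proposition}[\cite{DKKMS,KMS}]\label{prop:graph}
For every $\delta>0$ there is a polynomial time reduction from SAT to graphs with
the following properties. If the formula is satisfiable, four independent sets
cover all but a fraction $\delta$ of the vertices. Otherwise, every independent
set contains at most a fraction $\delta$ of the vertices.
\end{proposition}

Hypergraphs may have repeated edges. A hypergraph $(W,F)$ is \emph{regular} if
all vertices have the same positive degree. For $S\subseteq W$, let
$\mu(S)=|S|/|W|$. The next lemma applies the pairwise independence method of
Austrin and Mossel~\cite{AM} to monic quadratic polynomials.

\begin{lemma}\label{le:hyper}
For every prime $q$ and every rational $\eta\in(0,1)$ there is a polynomial time
reduction from SAT to regular $q$-uniform hypergraphs $(W,F)$ with the following
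properties.
\begin{itemize}
\item If the formula is satisfiable, there is a coloring
$c:W\to\{0,\dots,q-1\}$ such that all but a fraction $\eta$ of the edges contain
each color at most twice.
\item Otherwise, every $S\subseteq W$ contains at least a fraction
$\mu(S)^q-\eta$ of the edges.
\end{itemize}
For $q=2$ the proof does not use the Unique Games Theorem.
\end{lemma}
\begin{proof}
For $q=2$, a complete graph on more than $1+1/\eta$ vertices has both properties.
So let $q\ge3$ and $\xi=\eta/3$.

A unique game is a bipartite graph on $A\cup B$ with a permutation $\pi_{ab}$ of
a label set $\Lambda$ on each edge. A labeling $l$ satisfies the edge $ab$ if
$\pi_{ab}(l_b)=l_a$. The Unique Games Theorem~\cite{UGT} states that for every
$\zeta>0$ there is a fixed $\Lambda$ for which SAT reduces to distinguishing
games with optimal satisfied fraction at least $1-\zeta$ from those with at most
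$\zeta$. By standard transformations, the graph may be taken to be biregular
(see~\cite{KR}).

Define a distribution $\nu$ on $\mathbb F_q^q$. With probability $1-\xi$, output
$(\alpha+\gamma i+i^2)_{i\in\mathbb F_q}$ for uniform
$\alpha,\gamma\in\mathbb F_q$. Otherwise, output a uniform vector. Then $\nu$ has
full support, and its coordinates are uniform and pairwise independent. In the
first case no value appears more than twice. Let $y^1,\dots,y^q\in\mathbb
F_q^\Lambda$ be the rows of a matrix whose columns are independent samples of
$\nu$. By Mossel's theorem~\cite{Mossel}, in the form of~\cite[Theorem~2.5]{AM},
there are $\tau>0$ and $k$, depending only on $q$ and $\xi$, such that
\begin{equation}\label{eq:mossel}
\Ex\prod_ig(y^i)\ge(\Ex g)^q-\xi
\end{equation}
for every $g:\mathbb F_q^\Lambda\to[0,1]$ whose degree-$k$ influences are all
less than $\tau$. Choose $\zeta<\min\{\xi/q,\ \xi\tau^2/(4k)\}$.

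Let $W=B\times\mathbb F_q^\Lambda\times\{1,\dots,\lceil q^2/\xi\rceil\}$. To
sample an edge, pick a uniform $a\in A$, independent uniform edges
$ab_1,\dots,ab_q$ of the game, rows $y^i$ as above, and uniform distinct indices
$\kappa_1,\dots,\kappa_q$. The edge consists of the $q$ vertices
$(b_i,y^i\circ\pi_{ab_i},\kappa_i)$. These are distinct, and each is uniform in
$W$. All probabilities have a polynomially bounded common denominator, so
repeating edges gives a regular hypergraph of polynomial size.

Suppose that $l$ satisfies a fraction $1-\zeta$ of the game. Color $(b,y,\kappa)$
by $y_{l_b}$. If all edges $ab_i$ are satisfied, the colors in the hyperedge form
column $l_a$ of the matrix. So some color appears three times with probability at
most $q\zeta+\xi\le\eta$.

Suppose now that no labeling satisfies more than a fraction $\zeta$, and let
$S\subseteq W$. Let $\phi_b(y)$ be the fraction of indices $\kappa$ with
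$(b,y,\kappa)\in S$. Put $g_a(y)=\Ex_b\,\phi_b(y\circ\pi_{ab})$, where $ab$ is a
uniform edge at $a$. Making the indices $\kappa_i$ independent changes any
probability by at most $\xi$. Hence $S$ contains at least a fraction
$\Ex_a\Ex\prod_ig_a(y^i)-\xi$ of the edges.

We claim that fewer than a fraction $\xi$ of the functions $g_a$ have a
coordinate $l_a$ of degree-$k$ influence at least $\tau$. Influences are convex.
So for each such $a$, and at least a fraction $\tau/2$ of the edges $ab$, the
coordinate $\pi_{ab}^{-1}(l_a)$ has degree-$k$ influence at least $\tau/2$ on
$\phi_b$. Each $\phi_b$ has at most $2k/\tau$ such coordinates. Label $b$ by a
random one, if there is any. If the claim failed, this would satisfy an expected
fraction at least $\xi\tau^2/(4k)>\zeta$ of the game.

By the claim, \eqref{eq:mossel} and Jensen's inequality, the fraction of edges
inside $S$ is at least $\Ex_a(\Ex g_a)^q-3\xi\ge\mu(S)^q-\eta$. \qed
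\end{proof}

\subsection{The Reduction}

Fix a prime $q$ and an integer $d\ge1$. Let $\delta=1/d$, and choose a positive
rational $\eta\le\min\{q^{1-\beta},\frac12(2q)^{-2q}\}$. From one formula,
construct the graph $G$ of Proposition~\ref{prop:graph}, with vertex set $V$, and
the hypergraph $(W,F)$ of Lemma~\ref{le:hyper}.

There is a \emph{cluster} $(v,f)$ for each $v\in V$ and each \emph{level}
$f\in\{1,\dots,d\}$. Let $M=d|V|$ be the number of clusters. Cluster $(v,f)$ has
a processor $(v,f,e,a)$ for each $e\in F$ and $a\in\mathbb Z_q$. It also has a
job $(v,f,x)$ for each $x\in W$, with weight $1$ and release date $0$. This job
has two kinds of stages.
\begin{itemize}
\item It has $q^f$ \emph{compute stages}, numbered $\rho=0,\dots,q^f-1$. For each
edge $e\ni x$, stage $\rho$ has a task of volume $q^{-f}$ on processor
$(v,f,e,\rho\bmod q)$.
\item Between consecutive compute stages it has a \emph{probe stage}. This has
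one task on every processor of every cluster $(u,g)$ such that $u$ is adjacent to
$v$ and $g<f$. If there is no such cluster, the stage is omitted.
\end{itemize}
All probe tasks have the same volume, so small that their total volume is at most
$q^{-d}$. The total volume of the compute tasks is $Z=Mq|F|$, and the budget is
$E=3Z$. Every job has at most $2q^d$ stages.

\begin{lemma}\label{le:yes}
If the formula is satisfiable, there is a non-preemptive schedule within the
budget whose average completion time is at most $30$.
\end{lemma}
\begin{proof}
Call a set of clusters \emph{compatible} if none of them has probe tasks on the
processors of another. We first execute a compatible set in time $6$.

A cluster of level $f$ divides time into slots of length $3q^{-f}$, numbered from
$0$. Job $(v,f,x)$ runs compute stage $\rho$ in the last two thirds of slot
$c(x)+\rho<2q^f$. It runs the preceding probe stage in the first third. All slots
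start at multiples of $3q^{-d}$. The probe tasks that are due at such a time
finish within time $q^{-d}$ at unit speed, and their processors have no compute
work from this set.

The compute tasks that meet on $(v,f,e,a)$ in one slot come from vertices of $e$
with the same color. If $e$ has each color at most twice, they fit at unit speed.
Otherwise, they fit at speed $q$. The energy over all clusters is therefore at
most $Z+\eta q^{\beta-1}Z+1\le3Z$.

The clusters over an independent set of $G$ are compatible, and so are the
clusters of any one level. We first run the clusters over the four independent
sets, and then the remaining clusters level by level. The average completion time
is at most $24+\delta\cdot6d=30$. \qed
\end{proof}

In the other direction, a long task stalls all jobs of higher levels at the
neighboring vertices, because their probes cannot pass it. This leaves a typical
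cluster very little time in which to make progress. The hypergraph then forces
many of its tasks to run fast.

\begin{lemma}\label{le:no}
Let $s=(8(2q)^{2q})^{1/(\beta-1)}$. If the formula is unsatisfiable, every
non-preemptive schedule within the budget has average completion time greater
than $d(q-1)/(96s)$. If $d=1$, the same holds for preemptive schedules.
\end{lemma}
\begin{proof}
Let $t^*=d(q-1)/(24s)$, and suppose that the average completion time is at most
$t^*/4$. Call a compute task \emph{fast} if its duration is less than its volume
divided by $s$, and \emph{slow} otherwise. The budget implies that
\begin{equation}\label{eq:fast}
\text{the volume of the fast tasks is at most }\
\frac{3Z}{s^{\beta-1}}=\frac38(2q)^{-2q}Z.
\end{equation}
We derive a contradiction, first for non-preemptive schedules.

\smallskip\noindent\emph{Step 1: cells and walls.}
Let $\ell_f=q^{-f}/(2s)$. A \emph{cell of level $f$} is an interval
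$[k\ell_f,(k+1)\ell_f)\subseteq[0,t^*]$ with $k$ an integer. Any two cells are
nested or disjoint. Cluster $(v,f)$ \emph{occupies} a cell of level $f$ if one of
its compute tasks runs throughout that cell. A slow task of level $f$ lasts at
least $2\ell_f$. If it finishes by $t^*$, it therefore runs throughout some cell
of level $f$.

Consider all cells occupied by clusters $(u,g)$ with $u$ adjacent to $v$. The
inclusion-maximal ones are the \emph{walls} of $v$. They are pairwise disjoint.
Let $K_{v,f}$ be the number of walls of $v$ of level less than $f$. Since
$\sum_{f>g}\ell_f\le\ell_g/(q-1)$, we have
\begin{equation}\label{eq:walls}
\sum_{v,f}K_{v,f}\,\ell_f\le\frac{|V|\,t^*}{q-1}.
\end{equation}

A cell occupied by $(v,f)$ is a \emph{free cell} of that cluster if it lies in no
wall of $v$ of level less than $f$. Let $U_{v,f}$ be the number of these cells.
We claim that
\begin{equation}\label{eq:free}
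\sum_{v,f}U_{v,f}\,\ell_f\le2|V|\,t^*.
\end{equation}
Fix a time $t$. Suppose that $t$ lies in free cells of $(v,f_1)$ and $(v,f_2)$
with $f_1<f_2$. Suppose that it also lies in free cells of $(u,g_1)$ and
$(u,g_2)$ with $g_1<g_2$, where $u$ is adjacent to $v$. Then $t$ lies in a wall
of $v$ of level at most $g_1$, so $f_2\le g_1$. By symmetry $g_2\le f_1$, which
is impossible. Hence the vertices that have two or more free cells at time $t$
form an independent set. At most $|V|+d\cdot\delta|V|=2|V|$ clusters thus have a
free cell at $t$. Integrating over $t$ proves~\eqref{eq:free}.

\smallskip\noindent\emph{Step 2: windows and clean stages.}
For each cluster, cut $[0,t^*]$ at the right endpoint of every $(q-1)$-st free
cell. This makes at most $U_{v,f}/(q-1)$ cuts. Each resulting \emph{window}
contains at most $q-1$ free cells of the cluster.

Give each compute stage of level $f$ the \emph{mass} $q^{-f}/(M|W|)$. By
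regularity, this is its share of the volume $Z$. The total mass is $1$, and all
jobs have the same mass. The \emph{span} of a stage is the open interval from the
start of its first task to the end of its last task. We discard a compute stage
of cluster $(v,f)$ in each of the following cases.
\begin{itemize}
\item[(a)] Its job finishes after $t^*$. By Markov's inequality, this loses mass
at most $1/4$.
\item[(b)] All its tasks are fast. By~\eqref{eq:fast}, this loses mass at most
$1/4$.
\item[(c)] Its span meets a wall of $v$ of level less than $f$. Each such wall
meets the span of at most one compute stage of each job. Otherwise, a whole probe
stage would lie inside the wall, although one of the processors that it needs is
busy throughout the wall. By~\eqref{eq:walls}, the mass lost is at most
\[
\frac1M\sum_{v,f}K_{v,f}\,q^{-f}\le\frac{2st^*}{d(q-1)}=\frac1{12}.
\]
\item[(d)] Its span contains a cut of its cluster. Each cut lies in at most one
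span of each job. By~\eqref{eq:free}, the mass lost is at most
\begin{equation}\label{eq:cuts}
\frac1M\sum_{v,f}q^{-f}\cdot\#\{\text{cuts of }(v,f)\}
\le\frac{4st^*}{d(q-1)}=\frac16.
\end{equation}
\end{itemize}
The remaining compute stages are \emph{clean}, and their mass is at least $1/4$.
A clean stage lies in one window and has a slow task. Each of its slow tasks runs
throughout a free cell of that window. Consequently,
\begin{itemize}
\item[$(*)$] in any window, each job has at most $q-1$ clean stages, and each
processor runs at most $q-1$ slow tasks of clean stages.
\end{itemize}

\smallskip\noindent\emph{Step 3: counting fast tasks.}
Let $\theta$ range over the tuples $(v,f,I,a)$, where $I$ is a window of $(v,f)$
and $a\in\mathbb Z_q$. Give $\theta$ the weight $\omega_\theta=q^{-f}/M$. Let
$S_\theta$ be the set of $x\in W$ such that job $(v,f,x)$ has a clean stage in
$I$ whose number is congruent to $a$ modulo $q$. A cluster has at most one more
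window than cuts. So~\eqref{eq:cuts} and the first part of $(*)$ give
\[
\sum_\theta\omega_\theta\le q\Big(\frac1q+\frac16\Big)\le q
\qquad\text{and}\qquad
\sum_\theta\omega_\theta\,\mu(S_\theta)\ge\frac1{4q}.
\]
By H\"older's inequality,
\[
\sum_\theta\omega_\theta\,\mu(S_\theta)^q\ge(4q)^{-q}\,q^{1-q}=q\,(2q)^{-2q}.
\]
If an edge $e$ is contained in $S_\theta$, then processor $(v,f,e,a)$ runs at
least $q$ tasks of clean stages in $I$. By $(*)$, one of them is fast. Different
pairs $(\theta,e)$ give different tasks. By Lemma~\ref{le:hyper}, the volume of
the fast tasks is therefore at least
\[
M|F|\sum_\theta\omega_\theta\big(\mu(S_\theta)^q-\eta\big)
\ge Z\big((2q)^{-2q}-\eta\big)\ge\frac12(2q)^{-2q}Z.
\]
This contradicts~\eqref{eq:fast}.

Finally, let $d=1$ and allow preemption. Omit Step~1 and case~(c), and cut
$[0,t^*]$ at the positive multiples of $(q-1)/(qs)$. Each cluster has at most
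$q/24$ cuts, so the bound $1/6$ in~\eqref{eq:cuts} holds. A slow task needs time
at least $1/(qs)$, so $(*)$ holds as well. The rest of the proof is
unchanged. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Assume that $\mathrm P\ne\mathrm{NP}$, and let $R\ge2$.
\begin{itemize}
\item[(i)] For every $\beta>1$, every polynomial time algorithm for the
non-preemptive problem has ratio at least $c_\beta\log R$, where $c_\beta>0$
depends only on $\beta$.
\item[(ii)] Given the Unique Games Theorem, there is an absolute constant $c>0$
such that, for every $\beta\ge2$, every polynomial time algorithm has ratio at
least $c\,h\log_hR$ without preemption and at least $c\,h$ with preemption.
\end{itemize}
\end{theorem}
\begin{proof}
Whenever $2q^d\le R$, Lemmas~\ref{le:yes} and~\ref{le:no} exclude the ratio
$d(q-1)/(2880s)$. Ratios are at least $1$, so we may assume that $R\ge4$.

For (i), take $q=2$ and $d=\lfloor\log_2R\rfloor-1$. Then
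$s=2048^{1/(\beta-1)}$. For $\beta\ge2$ we have $s\le2048$, so this also proves
the non-preemptive part of (ii) when $h<4$. The preemptive part is then trivial.

Let $\beta\ge2$ and $h\ge4$. Choose a prime $q$ with $h/4\le q\le h/2$. Since
$h\le1+\beta$ and $h\le2\beta/\ln(1+\beta)$, we have
$2q\ln(2q)\le h\ln h\le2\beta$. Hence $s\le8\eu^4$. With preemption, take $d=1$.
Without preemption, take $d=\lfloor\log_q(R/2)\rfloor\ge1$, and note that
$3d\ge d+2\ge\log_qR\ge\log_hR$. \qed
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give the first two rows of
Table~\ref{tbl}.

\section{Fixed Speeds and Large Exponents}\label{se:fixed}

When $\beta$ is large compared with $R$, we have $h=R$ and the best ratio is
$\Theta(R)$. We now determine the leading constant.

\subsection{Scheduling Policies}

The following two policies execute a plan without changing its durations, and
hence without changing its energy.

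\begin{lemma}\label{le:edf}
Every plan can be turned in polynomial time into a preemptive schedule with
$C_j\le RD_j$ for all $j$. If all release dates are zero and all tasks on each
processor have the same stage number, the schedule is non-preemptive.
\end{lemma}
\begin{proof}
Give stage $\rho<R$ of job $j$ the window $[r_j+(\rho-1)D_j,\ r_j+\rho D_j]$.
Give stage $R$, if it exists, the window $[r_j+(R-1)D_j,\ RD_j]$. Each processor
runs \textsc{Earliest Deadline First} with these windows. By Horn's
criterion~\cite{Horn}, all windows are met if, for every interval $[A,B]$, the
tasks of the processor with windows inside $[A,B]$ have total duration at most
$\Delta=B-A$. Let $S$ be the set of jobs of these tasks.

If $B\le R\Delta$, then every $j\in S$ has $D_j\le\Delta$, whichever of its
windows lies in $[A,B]$. So (P2) gives the required bound.

If $B>R\Delta$, then $A>(R-1)\Delta$. A window of a stage $\rho<R$ inside $[A,B]$
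would have $D_j\le\Delta$, and would start by time $\rho D_j<A$. Hence only
windows of stage $R$ occur. Every $j\in S$ then has $D_j\le B/R$ and
$r_j\ge A-(R-1)B/R=B/R-\Delta$. Again (P2) gives the bound.

In the special case, the windows on a processor are $[(\rho-1)D_j,\rho D_j]$ for
one $\rho$. A task that is released later has a later deadline, so no preemption
occurs. \qed
\end{proof}

Without preemption, a long task can block many short stages. We therefore confine
the long tasks to a sparse sequence of pauses that is common to all processors.

\begin{lemma}\label{le:pause}
Let $\eta=R^{-1/5}$. Every plan can be turned in polynomial time into a
non-preemptive schedule with $C_j\le\eu^{5\eta}RD_j$ for all $j$.
\end{lemma}
\begin{proof}
Stage $\rho$ of job $j$ is \emph{heavy} if $p_{j,\rho}>\eta^2D_j$, and
\emph{light} otherwise. By (P1), a job has at most $\eta^{-2}$ heavy stages.

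We first build a provisional schedule. The first stage of job $j$ becomes ready
at time $a_j=\eta RD_j\ge r_j$. Each later stage becomes ready when its
predecessor ends. The times $(1+\eta^3)^k\min_ja_j$, $k\ge0$, are
\emph{checkpoints}. A heavy stage takes no time, and is placed at the first
checkpoint strictly after it becomes ready. Light stages are list scheduled: a
free processor starts a ready task whose job has the smallest deadline.

A heavy stage that is ready at time $t$ ends by $(1+\eta^3)t$. Consider a light
stage of $j$ that is ready at time $t$. A task that is running at $t$ belongs to
a job $j'$ with $a_{j'}\le t$, so its duration is at most
$\eta^2D_{j'}\le\eta t/R$. After that task, the processor runs only jobs with
deadline at most $D_j$ until it has served $j$. By (P2), the stage ends by
$(1+\eta/R)t+D_j$. Job $j$ thus ends by
\[
(\eta R+R)D_j\,(1+\eta/R)^R\,(1+\eta^3)^{\eta^{-2}}\le\eu^{3\eta}RD_j.
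\]

Now insert a pause of length $\tau/(\eta R)$ at every checkpoint $\tau$. In the
pause, each processor first continues its current task to completion. It then
runs its tasks from the heavy stages placed at $\tau$. All these tasks belong to
jobs with $D_j\le\tau/(\eta R)$, so they fit by (P2). The provisional time that
was reserved for the rest of a completed task is left idle. The result is
feasible and non-preemptive. The pauses up to provisional time $t$ have total
length at most $t(1+\eta^3)/(\eta^4R)\le2\eta t$, and the lemma follows. \qed
\end{proof}

\subsection{The Approximation Threshold}

\begin{proposition}[{\cite[Theorem~1.1]{GL}}]\label{prop:gl}
For all $Q,k\ge2$ and $\xi>0$ there is $\theta>0$ such that it is NP-hard to
distinguish the following cases for a $Qk$-uniform hypergraph $(W,F)$.
\begin{itemize}
\item There is a $k$-coloring in which every edge contains each color at least
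$Q-1$ times, and hence at most $Q+k-1$ times.
\item Every set of at least $\xi|W|$ vertices contains at least $\theta|F|$
edges.
\end{itemize}
\end{proposition}

\begin{theorem}\label{thm:fixed}
For every $R\ge1$ and $\eps\in(0,1)$ there is $\beta_0$ such that the following
hold for fixed speeds, and for speed scaling with any $\beta\ge\beta_0$.
\begin{itemize}
\item[(i)] The preemptive problem has a $(2R+\eps)$-approximation. So does the
non-preemptive problem if all release dates are zero and all tasks on each
processor have the same stage number.
\item[(ii)] The general non-preemptive problem can be approximated within
$2R\,\eu^{5R^{-1/5}}+\eps=2R+O(R^{4/5})$.
\item[(iii)] With or without preemption, the ratio $2R-\eps$ is NP-hard, even
under the restrictions in (i).
\end{itemize}
\end{theorem}
\begin{proof}
The factor in Lemma~\ref{le:plan} is arbitrarily close to $2$ if we choose its
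parameter small and then $\beta$ large. So (i) and (ii) follow from
Lemmas~\ref{le:edf} and~\ref{le:pause}.

For (iii), take a hypergraph from Proposition~\ref{prop:gl} with $Q=k^2$. We may
assume that it has no isolated vertices. Create a processor $(e,\rho)$ for each
$e\in F$ and $1\le\rho\le R$. Each $x\in W$ is a job with weight $1$ and release
date $0$. Its stage $\rho$ has a task of unit volume on $(e,\rho)$ for every
$e\ni x$. With speed scaling, the budget is the total volume, $E=R|F|Qk$.

In the first case of the proposition, number the colors $1,\dots,k$ by
nonincreasing class size. Divide time into slots of length $Q+k$, numbered
from~$1$. A job of color $c$ runs stage $\rho$ at unit speed in slot $c+\rho-1$.
This schedule is feasible and non-preemptive. The average color is at most
$(k+1)/2$, so the average completion time is at most $(Q+k)(k/2+R)$.

In the second case, consider any feasible preemptive schedule, and let
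$\Delta=(1-\xi)Qk$. Let $A_\rho$ be the set of jobs that finish stage $\rho$ by
time $\rho\Delta$, with $A_0=\emptyset$. The jobs of $A_\rho\setminus A_{\rho-1}$
run all of stage $\rho$ within $[(\rho-1)\Delta,\rho\Delta]$. If there were at
least $\xi|W|$ of them, then at least $\theta|F|$ processors would each process
volume $Qk$ in time $\Delta$. At unit speed this is impossible. With speed
scaling it costs energy at least $\theta|F|Qk(1-\xi)^{1-\beta}$, which exceeds
$E$ once $(1-\xi)^{1-\beta}>R/\theta$. Hence $|A_R|\le R\xi|W|$, and the average
completion time is at least $(1-R\xi)(1-\xi)RQk$.

The ratio between the two cases tends to $2R$ as $k\to\infty$ and $\xi\to0$. \qed
\end{proof}

In these instances a job has at most one task on each processor. For $R=2$ they
therefore belong to the original two-stage models.

\begin{corollary}
For every $\eps>0$, two-stage MapReduce scheduling with preassigned tasks is
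NP-hard to approximate within $4-\eps$, both at fixed speeds and in the model
of~\cite{BCLLMZ} with sufficiently large $\beta$. In both settings the ratio
$4+\eps$ is attainable with preemption. It is attainable without preemption if
all release dates are zero and Map and Reduce tasks use separate processors.
\end{corollary}

\section{Conclusions}\label{se:con}

We determined, up to absolute constants for $\beta\ge2$, how the approximability
of MapReduce scheduling with preassigned tasks depends on the number of stages
and on the power exponent. Under a fixed power law, speed scaling reduces the
dependence on the number of stages from linear to logarithmic, and preemption
then removes it.

Some questions remain. The constants in Theorem~\ref{thm:upper} are large, and
for $R=2$ and $\beta\in[2,3]$ they do not improve on those of~\cite{BCLLMZ}. For
the general non-preemptive problem at fixed speeds, we do not know whether the
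additive term $O(R^{4/5})$ can be removed. Finally, the jobs of
Section~\ref{se:hard} return to the same processors many times, as iterative
computations do. It would be interesting to know whether the factor $\log_hR$ is
still necessary when a job visits each processor only once.

\end{document}
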